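\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{rmk}[prop]{Remark}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\avg}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}

\title{Same-Cluster Querying for Overlapping Clusters\\ without Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ elements lies in $\Delta$ out of $k$ clusters, chosen at random, and a noisy oracle reports whether two given elements have a cluster in common. Huleihel, Mazumdar, M\'edard and Pal showed that comparing every element with a small sample is enough to find, for all pairs, the number of shared clusters. Their proof estimates some of these numbers statistically, and obtains the others from a rank bound for random matrices, a matrix factorization and linear systems. We show that the whole second stage can be removed: every one of the numbers is obtained by rounding an empirical correlation. The proof consists of one expectation, Pascal's rule and Hoeffding's inequality, and it needs a sample one quarter as large. The same argument gives their theorems for an unknown noise level, for i.i.d.\ memberships and for dithered responses.
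\end{abstract}

\section{Introduction}
A same-cluster query asks whether two elements share a cluster. Such queries are a standard way to model human assistance in clustering \cite{AKB,MS}. When clusters overlap, a positive answer does not say how many clusters are shared. The table of these multiplicities is called the \emph{similarity matrix}. Huleihel, Mazumdar, M\'edard and Pal \cite{HMMP} proved that for random memberships it can be recovered exactly from few queries, even if the answers are noisy.

A small example shows where the missing information is found. Suppose that every book in a library covers two out of six subjects. Fix two books, and ask for each of them whether it shares a subject with a third book. There are $15$ possibilities for the subjects of the third book, and the number of those for which the two answers differ is as follows.
\[
\begin{array}{l|ccc}
\text{subjects common to the two fixed books} & 0 & 1 & 2\\ \hline
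\text{possibilities giving different answers} & 10 & 6 & 0
\end{array}
\]
Thus the rate of disagreement over a random shelf of reference books reveals the overlap. The two books are never compared with each other, and neither has to be on the shelf. One shelf therefore serves all pairs.

\subsection{Main Results and Techniques}
We give a short proof of the main theorem of \cite{HMMP}, the recovery guarantee for noisy same-cluster queries under the uniform ensemble (Theorem~2 there; we use the numbering of the arXiv version). The original proof queries all pairs that meet a sample $\calS$, and has three parts.
\begin{enumerate}
\item Two rounds of triangle counting find the similarities inside $\calS$, and between $\calS$ and its complement \cite[Appendix~E]{HMMP}.
\item A random matrix lemma is used to ensure that the membership vectors of $\calS$ span $\mathbb{R}^k$ \cite[Appendix~B]{HMMP}.
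\item The Gram matrix of $\calS$ is factorized and a linear system is solved for each other element. The outcome is shown not to depend on the factorization \cite[Appendix~D]{HMMP}.
\end{enumerate}
Parts 2 and 3 are there only to reach the pairs with both elements outside $\calS$. As the example suggests, the answers already collected determine those entries directly. We make the same queries and treat all pairs by one rule, which is no harder to analyze than a single round of Part~1. Nothing takes the place of Parts 2 and 3, and the low rank of the similarity matrix is never used. Multiplying signs, in place of counting triangles, also shortens the treatment of noise to a single factor $(1-2q)^2$ and saves a factor of four in the sample size. This is Theorem~\ref{th:main}.

Theorems~\ref{th:unknown}--\ref{th:dither} apply the argument to the three companion results of \cite{HMMP} on binary responses in random models. For completeness, Proposition~\ref{prop:original} also proves the guarantee for the particular algorithm of \cite{HMMP}. None of these is needed for Theorem~\ref{th:main}. We do not revisit the results of \cite{HMMP} on unique factorization, direct responses, lower bounds or worst-case instances.

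\subsection{Related Work}
The model, the set of queries, and the idea of rounding a count over third elements to its nearest possible mean all come from \cite{HMMP}. Our statistic is older. For two disjoint clusters, Tsourakakis et al.\ \cite[Lemma~1]{TML} classify a pair by the majority of its sign products over a fixed set, and they note that this works for all pairs outside the set. Our algorithm is their rule with $\Delta+1$ levels in place of two.

Chen, Song, Tao and Zhang \cite{CSTZ} study the uniform ensemble when all responses are available and there is no noise. They find the sizes of unions of membership sets by counting common zeros, using the avoidance probabilities $\mu_u$ below and a separation estimate stated for $k\geq C\Delta^2$. They go on to recover the memberships themselves by tensor decomposition, and the main technical part of that work is a rank bound.

The ingredients of our proof are thus known. Our contribution is to observe that they yield the full theorem of \cite{HMMP} with no completion stage. We know of no earlier proof of that theorem which avoids this stage.

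\subsection{Organization}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:results} gives the algorithm and states the guarantees. The complete proof of the main theorem is Appendix~\ref{app:main}, and the later appendices prove the supplementary results.

\section{Model and Learning Problem}\label{sec:model}
\subsection{Oracle Types}
There are $n\geq2$ elements and $k$ clusters. Let $\calA_i\subseteq[k]$ be the set of clusters containing element $i$, let $\bA_i\in\{0,1\}^k$ be its indicator vector, and let $\bA$ be the $n\times k$ matrix with these rows. The task is to find the similarity matrix $\bA\bA^T$, whose entries are $\bA_i^T\bA_j=|\calA_i\cap\calA_j|$. Write $\calQ(x)=1$ if $x>0$, and $\calQ(x)=0$ otherwise. Querying two distinct elements returns a bit $\bY_{ij}=\bY_{ji}$ of one of two kinds.
\begin{itemize}
\item \emph{Quantized noisy responses}: $\bY_{ij}=\calQ(\bA_i^T\bA_j)\oplus W_{ij}$, where $W_{ij}\sim\mathsf{Bernoulli}(q)$ and $q\in[0,1]\setminus\{1/2\}$. We put $\theta\triangleq(1-2q)^2$.
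\item \emph{Dithered responses}: $\bY_{ij}=\calQ(\bA_i^T\bA_j+Z_{ij})$, where $Z_{ij}\sim\mathsf{Normal}(0,\sigma^2)$ and $\sigma>0$.
\end{itemize}
The noise variables are independent over unordered pairs, and independent of $\bA$.

\subsection{Generative Models}
The rows of $\bA$ are independent. In the \emph{uniform ensemble}, $\calA_i$ is a uniformly random subset of $[k]$ of size $\Delta\geq1$. In the \emph{i.i.d.\ ensemble}, it contains each cluster independently with probability $p\in(0,1)$. Let $\mu_u$ be the probability that $\calA_i$ avoids a given set of $u$ clusters, that is,
\[
\mu_u=\binom{k-u}{\Delta}\Big/\binom{k}{\Delta}\quad\text{(uniform)},
\qquad\qquad \mu_u=(1-p)^u\quad\text{(i.i.d.)}.
\]
The parameters are known to the learner unless we say otherwise. Logarithms are natural, and running times count operations on real numbers.

\section{Algorithms and Their Performance Guarantees}\label{sec:results}
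Fix any $\varepsilon>0$ and put $L\triangleq\log(2n^{2+\varepsilon})$. Each algorithm takes a set $\calS$ of $s\leq n$ elements, either fixed or drawn independently of the data, and queries the $\binom{s}{2}+s(n-s)$ pairs that meet $\calS$. The hypotheses below always imply $s\geq3$. Define
\begin{equation}\label{eq:C}
X_{ir}\triangleq(-1)^{\bY_{ir}},\qquad
C_{ij}\triangleq\frac{1}{|\calS\setminus\{i,j\}|}\sum_{r\in\calS\setminus\{i,j\}}X_{ir}X_{jr}.
\end{equation}
The queries determine $C_{ij}$ for \emph{all} $i\neq j$ in $[n]$.

\subsection{Quantized Noisy Responses}
For the uniform ensemble, let
\[
\gamma\triangleq\frac{\binom{k-2\Delta+1}{\Delta}-\binom{k-2\Delta}{\Delta}}{\binom{k}{\Delta}}
=\frac{\binom{k-2\Delta}{\Delta-1}}{\binom{k}{\Delta}},
\qquad
\rho_\ell\triangleq1-4\mu_\Delta+4\mu_{2\Delta-\ell}\quad(0\leq\ell\leq\Delta).
\]

\begin{algorithm}[ht]
\caption{\texttt{RoundCorrelations} Recovering the similarity matrix entry by entry.\label{algo:main}}
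\begin{algorithmic}[1]
\REQUIRE Parameters $n,k,\Delta,q$, sample size $s$, and access to the oracle.
\STATE Take a set $\calS$ of $s$ elements and query every pair that meets $\calS$.
\STATE For all $i\neq j$ in $[n]$, let $M_{ij}$ be an $\ell\in\{0,\dots,\Delta\}$ minimizing $|C_{ij}-\theta\rho_\ell|$.
\STATE Return the matrix $M$, with $M_{ii}=\Delta$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{th:main}
Let $\bA$ come from the uniform ensemble with $k\geq3\Delta$, and let
\begin{equation}\label{eq:s}
s>\tfrac12(1-2q)^{-4}\gamma^{-2}\log(2n^{2+\varepsilon}).
\end{equation}
Then Algorithm~\ref{algo:main} makes $\binom{s}{2}+s(n-s)$ queries, runs in polynomial time, and returns $\bA\bA^T$ with probability at least $1-n^{-\varepsilon}$.
\end{thm}

Theorem~2 of \cite{HMMP} gives this guarantee with $2$ in place of $\frac12$ in \eqref{eq:s}. The idea of the proof is that $C_{ij}$ is an average of independent signs, with mean $\theta\rho_\ell$ when $i$ and $j$ share $\ell$ clusters. These means are at least $4\theta\gamma$ apart, and \eqref{eq:s} keeps every average within half that distance of its mean.

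If $q$ is not known, the decoder lacks only the scale $\theta$. Two elements with equal membership sets have expected correlation exactly $\theta$, so the largest observed correlation can stand in for it.

\begin{thm}\label{th:unknown}
Let $\bA$ come from the uniform ensemble with $k\geq3\Delta$ and $n>\binom{k}{\Delta}$. Run Algorithm~\ref{algo:main} with $\hat\theta\triangleq\max_{i\neq j}C_{ij}$ in place of $\theta$, so that $q$ is not an input. If $s>2(1-2q)^{-4}\gamma^{-2}L$, it returns $\bA\bA^T$ with probability at least $1-n^{-\varepsilon}$.
\end{thm}

Theorem~4 of \cite{HMMP} has the constant $18$ here, and assumes $n>10\binom{k}{\Delta}\log n$. For the i.i.d.\ ensemble we follow \cite{HMMP} in estimating the sizes $|\calA_i|$ first, and obtain the bound of their Theorem~3.

\begin{thm}\label{th:iid}
Let $\bA$ come from the i.i.d.\ ensemble, and let $s>2p^{-2}(1-2q)^{-4}(1-p)^{2-2k}L$. Then a polynomial-time algorithm recovers $\bA\bA^T$ from $\binom{s}{2}+s(n-s)$ queries, with probability at least $1-n^{-\varepsilon}$.
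\end{thm}

Algorithm~\ref{algo:main} computes about $n^2$ averages, whereas the algorithm of \cite{HMMP} computes about $ns$ and then uses linear algebra. A reader who prefers the latter does need a rank bound. We give a short one in Appendix~\ref{app:rank} and deduce the following.

\begin{prop}\label{prop:original}
Let $\bA$ come from the uniform ensemble with $k\geq3\Delta$, and let $s>2(1-2q)^{-4}\gamma^{-2}L$. Then Algorithm~5 of \cite{HMMP}, as recalled in Appendix~\ref{app:rank}, returns $\bA\bA^T$ with probability at least $1-n^{-\varepsilon}$.
\end{prop}

\subsection{Dithered Responses}
Let $f(x)\triangleq\prob(\mathsf{Normal}(0,\sigma^2)\geq x)$. For the uniform ensemble, define
\[
F\triangleq\avg f(\bA_1^T\bA_3),\qquad
G_\ell\triangleq\avg\left[f(\bA_1^T\bA_3)f(\bA_2^T\bA_3)\,\middle|\,\bA_1^T\bA_2=\ell\right].
\]
We assume $k\geq2\Delta$, since $G_0$ is undefined otherwise. Only the levels in the algorithm need to change.

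\begin{thm}\label{th:dither}
Let $\bA$ come from the uniform ensemble, and let the responses be dithered. If $s>\frac12(G_1-G_0)^{-2}L$, then Algorithm~\ref{algo:main} with $1-4F+4G_\ell$ in place of $\theta\rho_\ell$ returns $\bA\bA^T$ in polynomial time, with probability at least $1-n^{-\varepsilon}$.
\end{thm}

The corresponding result is \cite[Theorem~5]{HMMP}. Its proof uses implicitly that $G_1-G_0$ is the smallest gap between the $G_\ell$. We verify this in Appendix~\ref{app:dither}.

\subsection{Summary Table}
Table~\ref{table:1} compares the sufficient sample sizes. In all four cases the proof in \cite{HMMP} ends with a rank bound and a factorization, and the proof here uses neither.

\begin{table}[ht]
\caption{Sufficient sample sizes, with the constant $c$ in \cite{HMMP} and in this paper.}\label{table:1}
\centering
\begin{tabular}{llcc}
\toprule
Setting & Threshold for $s$ & \cite{HMMP} & Here\\
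\midrule
Uniform, known $q$ & $c\,\theta^{-2}\gamma^{-2}L$ & $2$ & $1/2$\\
Uniform, unknown $q$ & $c\,\theta^{-2}\gamma^{-2}L$ & $18$ & $2$\\
I.i.d., known $q$ & $c\,\theta^{-2}p^{-2}(1-p)^{2-2k}L$ & $2$ & $2$\\
Uniform, dithered & $c\,(G_1-G_0)^{-2}L$ & $2$ & $1/2$\\
\bottomrule
\end{tabular}
\end{table}

\begin{appendices}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
The only external result we use is Hoeffding's inequality \cite{H}: if $C$ is the average of $m$ independent random variables with values in $[-1,1]$, then $\prob(|C-\avg C|\geq t)\leq2e^{-mt^2/2}$ for all $t>0$. In particular,
\begin{equation}\label{eq:H}
\prob(|C-\avg C|\geq t)\leq 2e^{t^2-L}=e^{t^2}n^{-2-\varepsilon}
\qquad\text{if } m\geq s-2\text{ and } s>2L/t^2.
\end{equation}

Fix any $i\neq j$ in $[n]$ and condition on $\calA_i$ and $\calA_j$. The $r$th term of $C_{ij}$ is then a function of $(\calA_r,W_{ir},W_{jr})$, so the terms are independent. Let $I_{ir}$ be the indicator of $\calA_i\cap\calA_r=\emptyset$. We have $X_{ir}=(-1)^{W_{ir}}(2I_{ir}-1)$ and $\avg(-1)^{W_{ir}}=1-2q$. The product $I_{ir}I_{jr}$ indicates that $\calA_r$ avoids $\calA_i\cup\calA_j$. Hence
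\begin{equation}\label{eq:mean}
\avg[X_{ir}X_{jr}\mid\calA_i,\calA_j]
=\theta\left(1-2\mu_{|\calA_i|}-2\mu_{|\calA_j|}+4\mu_{|\calA_i\cup\calA_j|}\right),
\end{equation}
which equals $\theta\rho_\ell$ for $\ell=|\calA_i\cap\calA_j|$. By Pascal's rule,
\begin{equation}\label{eq:gap}
\rho_{h+1}-\rho_h=4\binom{k-2\Delta+h}{\Delta-1}\Big/\binom{k}{\Delta}\geq4\gamma>0
\qquad(0\leq h<\Delta).
\end{equation}
Therefore $M_{ij}=\ell$ whenever $|C_{ij}-\theta\rho_\ell|<t\triangleq2\theta\gamma$.

Condition \eqref{eq:s} says exactly that $s>2L/t^2$. Also $\gamma\leq\binom{k-1}{\Delta-1}/\binom{k}{\Delta}=\Delta/k\leq1/3$, so $e^{t^2}\leq e^{4/9}<2$. By \eqref{eq:H}, the entry $M_{ij}$ is wrong with probability at most $2n^{-2-\varepsilon}$, whatever $\calA_i$ and $\calA_j$ are. Summing over the $\binom n2$ pairs bounds the probability of any error by $n^{-\varepsilon}$. Once the $\Delta+1$ levels are tabulated, each entry costs $O(s+\Delta)$ operations. \qed

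\section{Proof of Theorem~\ref{th:unknown}}
Apply \eqref{eq:H} and the union bound as in Appendix~\ref{app:main}, now with $t=\theta\gamma$. With probability at least $1-n^{-\varepsilon}$, every pair satisfies $|C_{ij}-\theta\rho_\ell|<t$, where $\ell=\bA_i^T\bA_j$. Assume that this holds.

Each $\rho_h$ is the mean of a sign, by \eqref{eq:mean} with $q=0$, so $|\rho_h|\leq1=\rho_\Delta$. Since $n>\binom{k}{\Delta}$, two rows of $\bA$ are equal, and that pair has $\ell=\Delta$. It follows that $|\hat\theta-\theta|<t$, and so $|\hat\theta\rho_h-\theta\rho_h|<t$ for every $h$. By \eqref{eq:gap}, any pair with similarity $\ell$ and any $h\neq\ell$ satisfy
\[
|C_{ij}-\hat\theta\rho_\ell|<2t,\qquad |C_{ij}-\hat\theta\rho_h|>4t-2t=2t.
\]
Thus all entries are rounded correctly. \qed

\section{Proof of Theorem~\ref{th:iid}}
Put $g\triangleq p(1-p)^{k-1}$ and $t\triangleq\theta g$, so that $s>2L/t^2$. The numbers $\mu_0,\dots,\mu_k$ are at least $g$ apart. The algorithm rounds twice.

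First, let $C_i$ be the average of $X_{ir}$ over $r\in\calS\setminus\{i\}$. Given $\calA_i$, its terms are independent with mean $(1-2q)(2\mu_{|\calA_i|}-1)$. The $k+1$ candidates for this mean are at least $2|1-2q|g\geq2t$ apart, and we estimate $|\calA_i|$ by choosing the one nearest to $C_i$. Second, once $|\calA_i|$ and $|\calA_j|$ are known, \eqref{eq:mean} gives a candidate mean of $C_{ij}$ for each value of $|\calA_i\cup\calA_j|$ in $\{0,\dots,k\}$. These are at least $4t$ apart, and we again choose the nearest. We output the resulting estimate of $|\calA_i|+|\calA_j|-|\calA_i\cup\calA_j|$, and that of $|\calA_i|$ on the diagonal.

The output is correct if each of the $n+\binom n2\leq\frac34n^2$ averages differs from its conditional mean by less than $t$. For $k\geq2$ we have $t\leq1/4$, so \eqref{eq:H} bounds the failure probability by $\frac34e^{1/16}n^{-\varepsilon}<n^{-\varepsilon}$. For $k=1$ the sizes $|\calA_i|$ determine $\bA$, and we skip the second step. The failure probability is then at most $e\,n^{-1-\varepsilon}<n^{-\varepsilon}$, because $t\leq1$ and $n\geq s\geq3$. \qed

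\section{Proof of Theorem~\ref{th:dither}}\label{app:dither}
The following lemma takes the place of Pascal's rule.

\begin{lem}\label{lem:convex}
For $0\leq\ell<\Delta$ we have $G_{\ell+1}-G_\ell\geq G_1-G_0>0$.
\end{lem}
\begin{proof}
Let $R$ be a uniformly random $\Delta$-subset of $[k]$, let $\xi_a$ be the indicator of $a\in R$, and put $\phi(B)=f(|B\cap R|)$. By symmetry, $\avg[\phi(B)\phi(B')]=G_{|B\cap B'|}$ for all $\Delta$-sets $B,B'$. We abbreviate $U\cup\{a\}$ to $Ua$, and write $x=|U\cap R|$.

Take disjoint sets $U,V$ of size $\Delta-1$ and two points $a,b$ outside them. Let
\[
D(U)\triangleq\phi(Ua)-\phi(Ub)=(\xi_a-\xi_b)\,[f(x+1)-f(x)],
\]
and define $D(V)$ likewise. Expanding the product gives $\avg[D(U)D(V)]=2(G_1-G_0)$. Since $f$ is strictly decreasing, $D(U)D(V)$ is nonnegative, and it is positive when $\xi_a\neq\xi_b$. Hence $G_1>G_0$.

For $0\leq\ell\leq\Delta-2$, take sets $U,V$ of size $\Delta-2$ with $|U\cap V|=\ell$, and four points $a,b,c,d$ outside them. Let
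\begin{align*}
D'(U)&\triangleq\phi(Uac)-\phi(Uad)-\phi(Ubc)+\phi(Ubd)\\
&=(\xi_a-\xi_b)(\xi_c-\xi_d)\,[f(x+2)-2f(x+1)+f(x)].
\end{align*}
Now $\avg[D'(U)D'(V)]=4(G_{\ell+2}-2G_{\ell+1}+G_\ell)$. Since $f$ is convex on $[0,\infty)$, we have $D'(U)D'(V)\geq0$. So the gaps are nondecreasing in $\ell$.
\end{proof}

For dithered responses, $\avg[X_{ir}\mid\bA]=2f(\bA_i^T\bA_r)-1$. Given $\calA_i$ and $\calA_j$ with $|\calA_i\cap\calA_j|=\ell$, the terms of $C_{ij}$ are therefore independent with mean $1-4F+4G_\ell$. By Lemma~\ref{lem:convex}, rounding is correct if the deviation is less than $t\triangleq2(G_1-G_0)$. The hypothesis reads $s>2L/t^2$, and $t\leq1/2$ because $0\leq f\leq1/2$ on $[0,\infty)$. Inequality \eqref{eq:H} and the union bound give failure probability at most $n^{-\varepsilon}$. Finally, $F$ and each $G_\ell$ are sums of $O(\Delta^3)$ explicit terms in $f(0),\dots,f(\Delta)$, so the running time is polynomial. \qed

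\section{The Rank of the Sample and Proof of Proposition~\ref{prop:original}}\label{app:rank}
This appendix is not used in Theorems~\ref{th:main}--\ref{th:dither}. Let $\bA_\calS$ be the matrix of the rows indexed by $\calS$. The averaging step in the next proof is the folklore argument that a matroid with a transitive symmetry group is uniformly dense.

\begin{lem}\label{lem:rank}
In the uniform ensemble with $\Delta<k$, we have $\prob(\mathsf{rank}_{\mathbb{R}}(\bA_\calS)<k)\leq k(1-1/k)^s$.
\end{lem}
\begin{proof}
The span of the binary vectors of weight $\Delta$ contains all differences of standard basis vectors, as well as a vector with nonzero coordinate sum. So some $k$ of them form a basis of $\mathbb{R}^k$. Permute the coordinates uniformly at random. The result is again a basis, and each of its members is distributed as a row of $\bA$. A fixed subspace of codimension $c$ misses at least $c$ members of any basis, so it misses a random row with probability at least $c/k$. Each new row therefore multiplies the expected codimension of the row span by at most $1-1/k$. The initial codimension is $k$, and Markov's inequality finishes the proof.
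\end{proof}

\begin{rmk}
The proof of the rank lemma in \cite[Appendix~B]{HMMP} passes to the rank over $\mathbb{F}_2$. This cannot work for even $\Delta$, because the columns then sum to zero modulo $2$. The same obstruction is discussed in \cite{CSTZ}. Lemma~\ref{lem:rank} may require more rows than the lemma stated in \cite{HMMP}, but it suffices here.
\end{rmk}

We recall Algorithm~5 of \cite{HMMP}, with memberships extracted by rank factorization as in its analysis there. For each pair meeting $\calS$, it estimates $\bA_i^T\bA_j$ by rounding $\sum_{r\in\calS\setminus\{i,j\}}\bY_{ir}\bY_{jr}$ to the nearest of its $\Delta+1$ possible conditional means. It factors the estimated $\calS\times\calS$ block, whose diagonal is $\Delta$, as $\bB\bB^T$ with $\bB\in\mathbb{R}^{s\times k}$. For each $j$ it solves $\bB\mathbf{b}_j=\mathbf{c}_j$, where $\mathbf{c}_j$ lists the estimated similarities of $j$ with $\calS$. It returns the matrix $(\mathbf{b}_i^T\mathbf{b}_j)_{i,j}$.

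\begin{proof}[Proof of Proposition~\ref{prop:original}]
The sign $2\bY_{ir}\bY_{jr}-1=\frac12(X_{ir}X_{jr}-X_{ir}-X_{jr}-1)$ has conditional mean $\frac12\theta\rho_\ell$ plus a constant independent of $\ell$. By \eqref{eq:gap} these means are at least $2\theta\gamma$ apart. Using \eqref{eq:H} with $t=\theta\gamma\leq1/3$, the probability that some count is rounded wrongly is at most $\frac12e^{1/9}n^{-\varepsilon}<\frac35n^{-\varepsilon}$.

Next, $2\Delta\gamma\leq1$, since $2\Delta\gamma$ is the probability that $\calA_r$ meets a given $2\Delta$-set in exactly one point. Together with $\gamma\leq\Delta/k$ this gives $\gamma^2\leq1/(2k)$, and hence $n\geq s>4kL$. By Lemma~\ref{lem:rank}, the rank of $\bA_\calS$ is less than $k$ with probability at most $ne^{-4L}\leq\frac1{16}n^{-\varepsilon}$.

Outside these two events, $\bB\bB^T=\bA_\calS\bA_\calS^T$ has rank $k$, so $\bB=\bA_\calS\bO$ for an orthogonal matrix $\bO$. The system $\bB\mathbf{b}_j=\mathbf{c}_j=\bA_\calS\bA_j$ has the unique solution $\mathbf{b}_j=\bO^T\bA_j$. Thus $\mathbf{b}_i^T\mathbf{b}_j=\bA_i^T\bA_j$ for all $i,j$.
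\end{proof}

\end{appendices}
\end{document}
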